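# An Exact Bandwidth Threshold for Supervised Principal Components under Isotropic Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised principal component regression estimates a sparse subspace from a banded sample covariance matrix and the cross-covariance between the predictors and a functional response. We determine the best accuracy that any method can reach with these inputs when the $p$ predictors are independent standard Gaussians. The signal lies in the span of a fixed number $q$ of known functions. The cross-covariance is recorded along these functions, and the noise along them is white Gaussian with variance $\sigma^2$.

Let $n$ be the sample size, $s$ the sparsity, $\lambda$ a lower bound on the signal eigenvalues, and $\psi_n=2s\log(p/s)/n$. Suppose that $1\ll s\ll n$, $p\gg n\log^2n$ and $(1+\sigma^2/\lambda)\psi_n\to0$. For every bandwidth $b\le n-q-2$, the minimax squared error, in probability, is asymptotic to $(1+\sigma^2/\lambda)\psi_n$. This is the same as with no covariance entries at all. For $b\ge n-q$ it is asymptotic to $(\sigma^2/\lambda)\psi_n$, the same as with the complete data. The remaining bandwidth belongs to the first regime when $p\gg n^2\log(n+\lambda/\sigma^2)$. The proof rests on a total variation decoupling theorem for bands of singular Wishart matrices.

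## 1 Introduction

Imaging and genetic studies often record far more predictors than subjects. When the predictors have a natural order, it is common to retain only the sample covariances near the diagonal. This operation, called banding, saves storage and can greatly improve covariance estimation (Bickel and Levina, 2008). Its effect on a subsequent regression is less clear.

Zhang, Sun and Kong (2021) use banding in their supervised principal component regression (SPCR) for functional responses. They combine the banded covariance with the leading eigenvectors of an integrated cross-covariance, and obtain the supervised directions from a Lasso problem. Their error bound contains a term of order $(s\log p/n)^{1/2}$ that does not decrease with the signal strength, although the signal eigenvalues are assumed to be of order $p(\log p/n)^{1/2}$. We ask whether a better analysis, a better estimator or a wider band could remove this term.

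The closest earlier result is due to Li, Cai and Li (2022). They consider a scalar response and observe the cross-covariance together with a covariance matrix from an *independent* sample. They show, up to constants, that the signal variance is then added to the noise variance in the minimax rate. Their experiment contains no in-sample covariance entries. Zhao, Zheng and Zhu (2024) show that particular blockwise estimators can lose accuracy even when the population covariance is block diagonal. For complete data and a scalar response, the exact constant in sparse regression is known from Su and Candès (2016) and Guo et al. (2024).

Partially observed Gram matrices have also been studied in their own right. Singer and Cucuringu (2010) and Bishop and Yu (2014) give conditions for unique completion, and the easy half of our threshold is an instance of this idea. Non-uniqueness alone gives no statistical lower bound. Brennan, Bresler and Huang (2021) study when masked Wishart entries resemble independent Gaussians. The widest bands considered here are far from that regime, since they fix all but a fraction of about $1/n$ of the degrees of freedom of the Gram matrix.

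We make three contributions, all for the isotropic Gaussian model of Section 2. First, we find the minimax error of the banded summary, including its constant, for all $b\le n-q-2$ when $p\gg n\log^2n$. An estimator that ignores the band attains it. Second, we show that the squared error drops by the factor $1+\lambda/\sigma^2$ at $b=n-q$. When $p\gg n^2\log(n+\lambda/\sigma^2)$, the whole drop occurs on adding a single diagonal. Third, we prove that a band of width $m-2$ cannot carry the direction of a vector in $\mathbb R^m$ across $Cm\log^2m$ independent Gaussian columns. This length is optimal up to the logarithmic factor.

Section 2 describes the model, a geometric reformulation and the estimators. Section 3 states the main results, and Section 4 discusses their scope. The main proofs are in the supplementary sections that follow.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $d_k(A)$ for the $k$th largest singular value. The banding operator is $B_b(A)=[A_{ij}1(|i-j|\le b)]$. Total variation distance is denoted by $\mathrm{TV}$, and $a_n\gg b_n$ means $a_n/b_n\to\infty$.

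## 2 Motivation and Methodology

### 2.1 The model and the banded summary

Let $\phi=(\phi_1,\dots,\phi_q)^T$ be known orthonormal functions in $L^2[0,1]$. The vector of $n$ response curves is
$$
Y(t)=X\Gamma\phi(t)+\sigma\,\Xi\,\phi(t)+\epsilon^\perp(t). \tag{1}
$$
Here $\Gamma\in\mathbb R^{p\times q}$ and $\sigma>0$. The matrices $X=(x_1,\dots,x_p)\in\mathbb R^{n\times p}$ and $\Xi\in\mathbb R^{n\times q}$ have independent $N(0,1)$ entries. The curves in $\epsilon^\perp$ are i.i.d. Gaussian processes orthogonal to every $\phi_l$, and may be zero. The three sources of randomness are independent. The matrix of response scores is
$$
Z=(z_1,\dots,z_q)=\int Y(t)\phi(t)^T\,dt=X\Gamma+\sigma\Xi .
$$

In this model the integrated cross-covariance of Zhang, Sun and Kong is $\Sigma_{xy}=\Gamma\Gamma^T$, and the supervised principal subspace is the column space of $\Gamma$. Let $\Pi$ be the projection onto it. For a symmetric estimate $\widehat\Pi$, the loss is $\mathcal L(\widehat\Pi)=\frac12\|\widehat\Pi-\Pi\|_F^2$.

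We study estimators based on the *banded summary*
$$
\mathcal D_b=\big(B_b(X^TX),\ X^TZ,\ Y(\cdot)\big).
$$
When $\epsilon^\perp=0$, the sample version of $\Sigma_{xy}$ is $n^{-2}X^TZZ^TX$. For given tuning parameters, the SPCR directions are then a function of $\mathcal D_b$.

### 2.2 Sparsity and incoherence

The SPCR error bound assumes that $V^*=\Sigma_x^{-1}U$ is sparse and that $U$ is incoherent. Here $\Sigma_x$ is the predictor covariance and $U$ contains the $K$ leading eigenvectors of $\Sigma_{xy}$. We keep only the sparsity assumption, because the two conflict.

**Proposition 1.** *Suppose the eigenvalues of $\Sigma_x$ lie in $[\epsilon_0,1/\epsilon_0]$, each row of $U$ has squared norm at most $\mu_0K/p$, and $V^*$ has $s$ nonzero entries. Then $s\ge\epsilon_0^4p/(\mu_0K)$.*

*Proof.* Let $u$ and $v$ be the first columns of $U$ and $V^*$. Then
$$
\epsilon_0\le u^Tv\le\|u\|_\infty\sqrt s\,\|v\|\le(s\mu_0K/p)^{1/2}/\epsilon_0 .\qquad\square
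$$

The bound in Theorem 2 of Zhang, Sun and Kong also contains the term $K(s/p)^{1/2}$. By Proposition 1, that term cannot vanish while $\mu_0$ and $\epsilon_0$ are fixed.

### 2.3 Geometric reformulation

Put $m=n-q$. Let $(O_1,O_2)$ be an orthogonal matrix, computed from $Z$, whose first block $O_1\in\mathbb R^{n\times q}$ spans the columns of $Z$. Set $W=O_2^TX=(w_1,\dots,w_p)$. Since $X^TX=X^TO_1O_1^TX+W^TW$, observing $\mathcal D_b$ is equivalent to observing
$$
\big(Y,\ O_1^TX,\ B_b(W^TW)\big). \tag{2}
$$
Thus we see a sequence of vectors in $\mathbb R^m$ through their nearby inner products.

With $\Sigma_z=\Gamma^T\Gamma+\sigma^2I_q$, Gaussian conditioning gives
$$
X=Z\Sigma_z^{-1}\Gamma^T+X_0 . \tag{3}
$$
The matrix $X_0$ is independent of $Y$. Its rows are i.i.d. centered Gaussian with covariance $I-\Gamma\Sigma_z^{-1}\Gamma^T$, which is positive definite and at most $I$.

**Proposition 2.** *If $p\ge n$ and $b\ge n-q$, then $\mathcal D_b$ is sufficient for $\Gamma$.*

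*Proof.* By (3), $W=O_2^TX_0$ is independent of $(Y,O_1^TX)$, and its law is invariant under left multiplication by $O(m)$. Almost surely, any $m$ of its columns form a basis.

The band determines $w_1,\dots,w_m$ up to a common orthogonal map. Each later column is determined by its inner products with the preceding $m$ columns. Hence $W$ is known up to an orthogonal map. Applying an independent Haar matrix produces a data set with the original law. $\square$

### 2.4 Estimation of the supervised principal subspace

Let $\tau=\sqrt q+\{2\log(p/s)\}^{1/2}$. Given a $p\times q$ matrix and a noise level $\eta$, replace each row $a$ by $(1-\eta\tau/\|a\|)_+a$. Then take the projection onto the $K$ leading left singular vectors of the result. We apply this standard procedure in two ways.

*Marginal estimator.* Use the matrix $n^{-1/2}X^TO_1$ and $\eta=n^{-1/2}$. No entry of $X^TX$ is needed.

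*Complete-data estimator.* Let $\psi_n=2s\log(p/s)/n$. From the first $\lceil n\psi_n^{1/2}\rceil$ observations, compute $\widetilde\Gamma$ by least squares with at most $s$ nonzero entries per column. On the remaining $n'$ observations, with design $X'$, let $Z'$ be the residual scores from this fit. Use the matrix $\widetilde\Gamma+X'^TZ'/n'$ and $\eta=\|Z'\|/n'$.

## 3 Theoretical Properties

All limits are as $n\to\infty$. The quantities $p,s,b,\lambda,\sigma$ may depend on $n$ and are known to the estimator. We impose the following conditions.

- **(A1) (Model)** The data follow (1), and $1\le K\le q$ are fixed. The matrix $\Gamma$ belongs to the set $\Theta$ of rank-$K$ matrices with at most $s$ nonzero rows and $d_K(\Gamma)^2\ge\lambda>0$.
- **(A2) (Sparsity)** We have $p\ge n$, $s\to\infty$, $s=o(n)$ and $(1+\sigma^2/\lambda)\psi_n\to0$.

**Definition 1.** A sequence $r_n$ is the *exact minimax rate* of $\mathcal D_b$ if, for every $\varepsilon\in(0,1)$,
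$$
\inf_{\widehat\Pi}\sup_{\Gamma\in\Theta}P\{\mathcal L(\widehat\Pi)>(1-\varepsilon)r_n\}\to1,\qquad
\inf_{\widehat\Pi}\sup_{\Gamma\in\Theta}P\{\mathcal L(\widehat\Pi)>(1+\varepsilon)r_n\}\to0 .
$$
The infima run over possibly randomized functions of $\mathcal D_b$.

**Theorem 1 (Bandwidth threshold).** *Assume (A1) and (A2).*

*(i) If $b\le n-q-2$ and $p\gg n\log^2n$, the exact minimax rate is $(1+\sigma^2/\lambda)\psi_n$.*

*(ii) If $b=n-q-1$ and $p\gg n^2\log(n+\lambda/\sigma^2)$, it is again $(1+\sigma^2/\lambda)\psi_n$.*

*(iii) If $b\ge n-q$, it is $(\sigma^2/\lambda)\psi_n$.*

*In (i) and (ii) the marginal estimator attains the rate. For any fixed $c$, the lower bounds also hold for the smallest loss among any $n^c$ estimators based on $\mathcal D_b$.*

Part (i) places no upper limit on the signal-to-noise ratio. Even with almost noiseless responses and a known covariance, the squared error cannot fall below $\{1-o(1)\}\psi_n$ uniformly over $\Theta$. At the signal strength $\lambda\asymp p(\log p/n)^{1/2}$ used in the SPCR analysis, with $\sigma$ fixed, banding inflates the minimax squared error by a factor of order $p(\log p/n)^{1/2}$.

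**Remark 1.** The last assertion of Theorem 1 covers tuning with the raw data. Take $\epsilon^\perp=0$ in case (i). Then SPCR obeys the lower bound however its parameters are selected from a fixed grid of polynomial size with bandwidths at most $n-q-2$. The bound also applies to the directions themselves. If $\widehat\Pi$ is a rank-$K$ projection whose range contains the columns of $\widehat V$, then
$$
\|\widehat V-V^*\|_F^2\ge\|(I-\widehat\Pi)V^*\|_F^2=\mathcal L(\widehat\Pi).
$$

The lower bound places many weak coefficients at the start of the ordering and one strong coefficient at the end. With complete data, the strong predictor can be subtracted from the response. With banded data, its inner products with the weak predictors must be inferred through the columns in between. The next theorem shows that this inference fails.

Let $A$ be a fixed matrix with $m$ rows, and let $G\in\mathbb R^{m\times L}$ have independent $N(0,1)$ entries. For a unit vector $v$, define
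$$
\mathcal B(G,v)=B_b\big([A,G,v]^T[A,G,v]\big).
$$
Let $\mu$ be the uniform probability measure on the unit sphere of $\mathbb R^m$.

**Theorem 2 (Decoupling).** *There are absolute constants $C,m_0$ such that the following holds for $m\ge m_0$. Let $v$ be a random unit vector and let $u\sim\mu$, each independent of $G$. Then*
$$
\mathrm{TV}\{\mathcal B(G,v),\mathcal B(G,u)\}\le1/m
$$
*in each of these cases:*

*(i) $b\le m-2$ and $L\ge Cm\log^2m$;*

*(ii) $b=m-1$, $v$ has density $f\in L^2(\mu)$, and $L\ge Cm\{m\log m+\log\|f\|_{L^2(\mu)}\}$.*

For $b=m-2$, each window of $b$ consecutive columns leaves one rotation angle unobserved. The difficulty is that neighbouring windows share all but one column, so the planes of rotation are strongly dependent. We handle this dependence through an exact reduction to a one-dimensional Markov chain.

## 4 Discussion

In the model studied here, the sample covariances discarded by banding all have mean zero. They are nevertheless what allows a regression to cancel the interference between predictors. Under the conditions of Theorem 1, no estimator recovers any of this benefit, to first order in the minimax error, until $b+q$ reaches $n$.

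The lower bounds extend to any larger class containing our model, including bandable covariance classes with Gaussian process errors. The matching upper bounds are proved only for isotropic designs. Part (iii) treats the covariance entries as exact real numbers.

Three questions remain. We do not know whether the factor $n^2$ at the single bandwidth $n-q-1$ can be reduced to nearly $n$. We have not treated growing $q$, and some restriction on $q$ is necessary, since $Z$ and $X^TZ$ determine $X$ when $q\ge n$. Finally, the theorem concerns bands in a fixed ordering, and does not cover entries chosen after inspecting the cross-covariances.

## Supplementary Materials

### S1 Products of projections onto sliding windows

**Lemma 1.** *Let $N\ge2$, and let $g_j$, $j\in\mathbb Z$, be i.i.d. $N(0,I_N)$. Let $P_j$ be the projection onto the span of $g_j,\dots,g_{j-N+2}$. Then, for $\ell\ge1$,*
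$$
E\|P_\ell\cdots P_1\|_F^2\le N\log(eN)\exp\Big\{-\frac{\ell-1}{N\log(eN)}\Big\}.
$$

*Proof.* Let $Q_j$ be the orthogonal matrix obtained by applying Gram–Schmidt to $g_j,g_{j-1},\dots,g_{j-N+1}$, in that order. The vector $y=Q_{j-1}^Tg_j$ is standard Gaussian and independent of $(g_i)_{i<j}$.

The matrix $H=Q_{j-1}^TQ_j$ is the Gram–Schmidt basis of $y,e_1,\dots,e_{N-1}$. It is a random orthogonal Hessenberg matrix, of the kind studied by Killip and Nenciu (2004). With $\rho_k^2=\sum_{i\ge k}y_i^2$, its columns are
$$
h_1=\frac y{\rho_1},\qquad
h_{k+1}=\frac{\rho_{k+1}}{\rho_k}e_k-\frac{y_k}{\rho_k\rho_{k+1}}\sum_{i>k}y_ie_i\quad(1\le k<N).
$$
By sign symmetry, the product of two distinct entries of a column has mean zero. Also $EH_{i1}^2=1/N$, and
$$
EH_{k,k+1}^2=\frac{N-k}{N-k+1},\qquad EH_{i,k+1}^2=\frac1{(N-k)(N-k+1)}\quad(i>k).
$$

Fix a unit vector $\xi$ and put $\xi_j=Q_j^TP_j\cdots P_1\xi$. Then $\xi_j$ is $H^T\xi_{j-1}$ with its last coordinate set to zero. Relabel coordinate $i$ as $r=N+1-i$, and let $\pi_j(r)$ be the mean square of that coordinate of $\xi_j$.

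Since cross terms vanish, $\pi_j$ is obtained from $\pi_{j-1}$ by one step of a Markov chain, followed by deletion of the mass at $1$. The transition probabilities are
$$
r\to r-1:\ \frac{r-1}r,\qquad r\to r':\ \frac1{r'(r'+1)}\quad(r\le r'<N),\qquad r\to N:\ \frac1N .
$$
In particular, a step from $r$ ends at or above $i$ with probability $1/i$, for $r<i\le N$.

Let $V(r)=\sum_{1\le i<r}1/i$, so that $V(1)=0$. From any $r\ge2$, the expected change of $V$ is
$$
-\frac1r+\sum_{i=r+1}^N\frac1{i(i-1)}=-\frac1N .
$$
For $r\ge2$ we have $1\le V(r)\le\log(eN)$. Hence, from time $1$ onward, each step multiplies $\sum_rV(r)\pi_j(r)$ by at most $1-1/\{N\log(eN)\}$. This sum is at most $\log(eN)$ at time $1$, and it dominates $E\|\xi_j\|^2$. Summing over $\xi$ in an orthonormal basis finishes the proof. $\square$

### S2 Proof of Theorem 2

#### S2.1 Transformations that preserve the band

For an integer $\ell\le L-m$, label the last $\ell+m$ columns of $G$ as $g_{1-m},\dots,g_\ell$. Condition on the earlier columns and absorb them into $A$.

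For $1\le j\le\ell$, let $S_j$ be an orthogonal matrix that fixes $g_j,\dots,g_{j-b+1}$. It may depend on $(g_i)_{i\le j}$ and on auxiliary randomness independent of $(G,v)$. Set $S_j=R_j=I$ for $j\le0$, and put
$$
R_j=S_1\cdots S_j,\qquad g_j'=R_{j-1}g_j,\qquad \Phi=R_\ell^Tv .
$$
Given the auxiliary randomness and the preceding columns, $g_j'$ is standard Gaussian. Thus $G'=(g_j')$ has the law of $G$ and is independent of $v$.

If $i<j\le i+b$, each of $S_i,\dots,S_{j-1}$ fixes $g_i$, so
$$
\langle g_i',g_j'\rangle=\langle g_i,S_i\cdots S_{j-1}g_j\rangle=\langle g_i,g_j\rangle .
$$
The same calculation applies with $g_{\ell+1}=\Phi$ and $g_{\ell+1}'=v$. Band entries involving $A$ are unchanged. Therefore $\mathcal B(G',v)=\mathcal B(G,\Phi)$, and
$$
\mathrm{TV}\{\mathcal B(G,v),\mathcal B(G,u)\}\le E_G\,\mathrm{TV}\{\mathrm{Law}(\Phi\mid G),\mu\}. \tag{4}
$$

#### S2.2 Proof of part (i)

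We first prove a contraction estimate and then upgrade it to total variation. This plan follows work on Kac's walk by Oliveira (2009) and Pillai and Smith (2026), where the planes of rotation are independent. Here Lemma 1 supplies the input to both stages.

It suffices to treat $b=m-2$ and a fixed $v$. Take $\ell=\lceil51m\log^2m\rceil$. Let $J_j$ act as a quarter turn on the plane orthogonal to $g_j,\dots,g_{j-m+3}$, and as zero on their span. Put $S_j=\exp(\omega_jJ_j)$, with independent uniform angles $\omega_j$. Write $E_\omega$ for expectation given $G$.

Define
$$
a_j=R_{j-1}J_jR_{j-1}^Tv=R_jJ_jR_j^Tv .
$$
For $j-m+3\le i\le j$ we have $R_jg_i=g_i'$. Thus $a_j$ is a quarter turn of the projection of $v$ onto the plane orthogonal to $g_j',\dots,g_{j-m+3}'$. In particular, $\|a_j\|^2$ has the $\mathrm{Beta}(1,(m-2)/2)$ law, and
$$
P(\|a_j\|^2\le x)\le mx/2 . \tag{5}
$$

Let $P_j$ be the projection of $v^\perp$ onto $v^\perp\cap a_j^\perp$. Almost surely, its range is spanned by the components of $g_j',\dots,g_{j-m+3}'$ in $v^\perp$. Lemma 1 with $N=m-1$ gives, for large $m$ and every $v$,
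$$
E\|P_1\cdots P_\ell\|\le\delta:=m^{-24}. \tag{6}
$$

*Step 1: contraction.* All gradients are taken on the sphere. For smooth $f$, define $F_\ell=f$ and
$$
F_{j-1}(w)=E_{\omega_j}F_j(S_j^Tw).
$$
Then $F_0(v)=E_\omega f(\Phi)$ and $\mu F_0=\mu f$.

Put $\xi_j=R_j\nabla F_j(R_j^Tv)\in v^\perp$. Differentiating the recursion gives $\xi_{j-1}=E_{\omega_j}\xi_j$. The function $F_{j-1}$ is invariant under the rotations generated by $J_j$, so $\xi_{j-1}\perp a_j$. Since $P_j$ depends only on $G$ and $\omega_1,\dots,\omega_{j-1}$,
$$
\xi_{j-1}=P_j\xi_{j-1}=E_{\omega_j}P_j\xi_j .
$$
Iterating gives $\nabla F_0(v)=E_\omega P_1\cdots P_\ell\,\xi_\ell$. Hence
$$
\|\nabla F_0(v)\|\le\|\nabla f\|_\infty E_\omega\|P_1\cdots P_\ell\| .
$$
This bound and (6) hold at every starting point. Integrate along a geodesic from $v$ to a uniform point. We obtain a variable $\Lambda(G)$, not depending on $f$, such that
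$$
|E_\omega f(\Phi)-\mu f|\le\Lambda(G)\|\nabla f\|_\infty,\qquad E\Lambda(G)\le\pi\delta . \tag{7}
$$

*Step 2: non-degeneracy.* Write $\partial_j=\partial/\partial\omega_j$. We have $\partial_j\Phi=-R_\ell^Ta_j$. Define
$$
\mathcal M=\Phi\Phi^T+\sum_j\partial_j\Phi\,\partial_j\Phi^T=R_\ell^T\Big(vv^T+\sum_ja_ja_j^T\Big)R_\ell .
$$
Let $\kappa=m^{-7}$. By (5) and (6), with probability at least $1-2\delta-4m\ell^2\kappa$,
$$
\|P_1\cdots P_\ell\|\le\tfrac12\qquad\text{and}\qquad\min_j\|a_j\|^2\ge8\ell\kappa .
$$
On this event, for a unit vector $\xi\in v^\perp$, telescoping gives
$$
\tfrac12\le\|\xi-P_1\cdots P_\ell\xi\|\le\sum_j\|(I-P_j)\xi\|=\sum_j\frac{|\langle a_j,\xi\rangle|}{\|a_j\|}.
$$
By Cauchy–Schwarz, $\sum_j\langle a_j,\xi\rangle^2\ge2\kappa$, so $\lambda_{\min}(\mathcal M)\ge2\kappa$. The cutoff $\chi=\min\{1,(\lambda_{\min}(\mathcal M)/\kappa-1)_+\}$ therefore satisfies
$$
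E(1-\chi)\le2\delta+4m\ell^2\kappa . \tag{8}
$$

*Step 3: integration by parts.* For a skew-symmetric $\Omega$ with $\|\Omega\|\le1$, write $D_\Omega f(w)=\langle\nabla f(w),\Omega w\rangle$. Set
$$
c_j=\chi\,\langle\partial_j\Phi,\mathcal M^{-1}\Omega\Phi\rangle,
$$
with $c_j=0$ where $\chi=0$. These are Lipschitz functions on the torus of angles. Since $\mathcal M\Phi=\Phi$ and $\Omega\Phi\perp\Phi$, we have $\sum_jc_j\partial_j\Phi=\chi\Omega\Phi$.

The first and second partial derivatives of $\Phi$ have norm at most one. Hence $\|\partial_j\mathcal M\|\le2(\ell+1)$ and $|\partial_j\chi|\le2(\ell+1)/\kappa$ almost everywhere. On the support of $\chi$ we have $\|\mathcal M^{-1}\|\le1/\kappa$. It follows that
$$
|\partial_jc_j|\le4(\ell+1)\kappa^{-2}+2\kappa^{-1}\le10\ell\kappa^{-2}.
$$
Integration by parts on the torus gives
$$
|E_\omega\{\chi\,D_\Omega f(\Phi)\}|=\Big|E_\omega\Big\{f(\Phi)\sum_j\partial_jc_j\Big\}\Big|\le10\ell^2\kappa^{-2}\|f\|_\infty . \tag{9}
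$$

*Step 4: smoothing.* We interpolate with the heat semigroup, as in Ledoux (1994). The spherical Laplacian is $\Delta=\sum_\Omega D_\Omega^2$, where the sum runs over the $\binom m2$ matrices $e_ie_k^T-e_ke_i^T$ with $i<k$. The sphere has nonnegative Ricci curvature, so the reverse Poincaré inequality (Bakry, Gentil and Ledoux, 2014, Theorem 4.7.2) gives
$$
\|\nabla e^{t\Delta}f\|_\infty\le(2t)^{-1/2}\|f\|_\infty .
$$

Let $f$ be smooth with $|f|\le1$. Write $e^{t\Delta}f-f=\int_0^t\Delta e^{r\Delta}f\,dr$ and apply (9) to each function $D_\Omega e^{r\Delta}f$. This yields
$$
|E_\omega\{\chi\,(f-e^{t\Delta}f)(\Phi)\}|\le10m^2\ell^2\kappa^{-2}\sqrt t .
$$
Now apply (7) to $e^{t\Delta}f$ and use (8):
$$
E_G\sup_{|f|\le1}|E_\omega f(\Phi)-\mu f|\le4\delta+8m\ell^2\kappa+10m^2\ell^2\kappa^{-2}\sqrt t+\frac{\pi\delta}{\sqrt t}.
$$
Take $\sqrt t=m^{-22}$. For large $m$ we have $\ell\le m^2$, so the right side is $O(m^{-2})$. Part (i) follows from (4). $\square$

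#### S2.3 Proof of part (ii)

When $b=m-1$, a window leaves only a reflection unobserved. We use harmonic analysis, in the spirit of Porod (1996). Put
$$
l=\lceil12m\log m+5\log\|f\|_2\rceil,\qquad\ell=l(m-1),
$$
where $\|\cdot\|_2$ is the $L^2(\mu)$ norm.

Split $g_1,\dots,g_\ell$ into $l$ consecutive blocks of $m-1$ columns. Let $T_i$ be the reflection in the hyperplane spanned by block $i$. These reflections have independent uniform normals. At the last index of block $i$, let $S_j$ be $I$ or $T_i$ according to a fair coin. At all other indices let $S_j=I$.

Given $G$, the density of $\Phi$ is $\mathcal P_l\cdots\mathcal P_1f$, where $\mathcal P_if=(f+f\circ T_i)/2$. Each $\mathcal P_i$ is an orthogonal projection that preserves the space $\mathcal H_k$ of spherical harmonics of degree $k$. The even and odd parts of $\mathcal H_k$ under a reflection have dimensions $\binom{k+m-2}{m-2}$ and $\binom{k+m-3}{m-2}$. By Schur's lemma, $E\mathcal P_i$ acts on $\mathcal H_k$ as the scalar
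$$
\alpha_k=1-\frac k{m-2+2k}.
$$
Writing $f_k$ for the component of $f$ in $\mathcal H_k$, independence gives
$$
E\|\mathcal P_l\cdots\mathcal P_1f-1\|_2^2=\sum_{k\ge1}\alpha_k^l\|f_k\|_2^2 .
$$

Since $f$ is a probability density, $f_k$ is an average of reproducing kernels of $\mathcal H_k$. Hence $\|f_k\|_2^2\le\dim\mathcal H_k\le m^k$. Also $\alpha_k\le e^{-k/(3m)}$ for $k\le m$, and $\alpha_k\le2/3$ for $k>m$. The sum is therefore at most
$$
\sum_{k\ge1}m^{-3k}+(2/3)^l\|f\|_2^2\le3m^{-3}.
$$
Cauchy–Schwarz and (4) complete the proof. $\square$

### S3 Lower bounds in Theorem 1

#### S3.1 The prior

Fix $\varepsilon\in(0,1/2)$. Rescale the response so that $\lambda+\sigma^2=1$ in cases (i) and (ii), and so that $\sigma=1$ in case (iii). In each case the claimed rate becomes $r_n=\psi_n/\lambda$. It tends to zero, so $\lambda\gg1/n$. Put
$$
s_0=s-q-K-2,\qquad M=\lfloor p/(3s)\rfloor,\qquad h^2=2(1-\varepsilon)\frac{\log M}n .
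$$
By (A2), $M\to\infty$ and $\log M\sim\log(p/s)$. Moreover $\log n=o(s\log M)$, as one sees by treating $s\le\sqrt n$ and $s>\sqrt n$ separately.

Divide the first $s_0M$ coordinates into $s_0$ blocks of size $M$. Let $\theta$ equal $h$ at one uniform position in each block, independently across blocks, and zero elsewhere. Call its support $\mathcal S$.

Let $\mathcal N$ be the next $q+2$ coordinates. In cases (i) and (ii), let $\zeta$ have independent $N(0,n^{-2})$ entries on $\mathcal N$ and vanish elsewhere. In case (iii), let $\zeta=0$. The vector $\zeta$ prevents nearly exact linear relations from identifying $\theta$ when $\sigma$ is very small.

The first column of $\Gamma$ is
$$
\gamma=\theta+\zeta+\sqrt\lambda\,e_p .
$$
For $2\le k\le K$, column $k$ is $\sqrt{k\lambda}$ times a coordinate vector, using the $K-1$ coordinates after $\mathcal N$. The other columns are zero. Then $\Gamma\in\Theta$. For large $n$, the $L=\lfloor p/2\rfloor$ predictors immediately before $x_p$ have zero coefficients. We call them the buffer.

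Let $a=h/\sqrt\lambda$, so that $s_0a^2=\{1-\varepsilon+o(1)\}r_n$. Given an estimator, define
$$
\widehat{\mathcal S}=\{j\le s_0M:|\widehat\Pi_{jp}|\ge\varepsilon a\},
$$
and replace this set by the empty set if it has more than $2s_0/\varepsilon^2$ elements.

With probability tending to one, $\|\zeta\|^2\le1/n$. On this event, for $j\le s_0M$, the entry $\Pi_{jp}=\theta_j\sqrt\lambda/\|\gamma\|^2$ equals $\{1-o(1)\}a$ on $\mathcal S$ and zero elsewhere. We claim that on this event, for large $n$,
$$
\mathcal L(\widehat\Pi)\le(1-\varepsilon)^5r_n\quad\Longrightarrow\quad|\widehat{\mathcal S}\cap\mathcal S|\ge\varepsilon s_0 . \tag{10}
$$
Indeed, $\mathcal L(\widehat\Pi)\ge\sum_{j<p}(\widehat\Pi_{jp}-\Pi_{jp})^2$. The assumed bound allows at most $s_0/\varepsilon^2$ selected indices outside $\mathcal S$, so the set is not discarded. Missing more than $(1-\varepsilon)s_0$ indices of $\mathcal S$ would cost at least $\{(1-\varepsilon)^4-o(1)\}r_n$, which is too much.

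**Lemma 2.** *Suppose one observes $X\theta+\xi$ and further variables $V$ that include $x_1,\dots,x_{s_0M}$. Here $\xi\sim N(0,I_n)$, and $\theta,\xi,V$ are independent. There is $c_\varepsilon>0$ such that, for large $n$, every possibly randomized set estimator with $|\widehat{\mathcal S}|\le2s_0/\varepsilon^2$ satisfies*
$$
P(|\widehat{\mathcal S}\cap\mathcal S|\ge\varepsilon s_0)\le M^{-c_\varepsilon s}.
$$

*Proof.* Fix a set $J$ of $k=\lceil\varepsilon s_0\rceil$ blocks. Let $E_J$ be the event that $\widehat{\mathcal S}$ contains the support points of all these blocks. Let $Q$ be the joint law under which the contribution $X\theta_J$ of these blocks is omitted from the response.

Under $Q$, the set $\widehat{\mathcal S}$ is independent of $\theta_J$. The arithmetic–geometric mean inequality gives $Q(E_J)\le\{2/(\varepsilon^3M)\}^k$. Since $kh^2\to0$,
$$
E_Q\Big(\frac{dP}{dQ}\Big)^{1+\varepsilon}=Ee^{\varepsilon(1+\varepsilon)\|X\theta_J\|^2/2}=\{1-\varepsilon(1+\varepsilon)kh^2\}^{-n/2}=M^{\{\varepsilon-\varepsilon^3+o(1)\}k}.
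$$
Hölder's inequality now gives
$$
P(E_J)^{1+\varepsilon}\le Q(E_J)^\varepsilon\,E_Q(dP/dQ)^{1+\varepsilon}\le M^{-\{\varepsilon^3-o(1)\}k}.
$$
Sum over the at most $2^{s_0}$ choices of $J$. $\square$

In case (iii), Lemma 2 applies to the complete data, with response $z_1-\sqrt\lambda x_p$. Together with (10) and a union bound over the estimators, it proves the lower bound, since $\varepsilon$ is arbitrary.

#### S3.2 Cases (i) and (ii)

Write
$$
z_1=X\theta+X\zeta+\xi,\qquad\xi=\sqrt\lambda\,x_p+\sigma\Xi e_1\sim N(0,I_n).
$$
Let $D=(x_1,\dots,x_{p-1},Y)$. Given $(\theta,\zeta,D)$, the vector $\xi$ is known and
$$
x_p\sim N(\sqrt\lambda\,\xi,\ \sigma^2I_n). \tag{11}
$$
We show first that the summary essentially sees $x_p$ only through the $q+1$ numbers
$$
T=(O_1^Tx_p,\ \|x_p\|^2).
$$
We then show that these numbers are of little use.

*Step 1: removing the direction of $w_p$.* Condition on $\theta$, $\zeta$, $Y$, $O_1^TX$, $\|w_p\|$ and all columns before the buffer. The buffer columns of $W$ are then i.i.d. $N(0,I_m)$ and independent of $v=w_p/\|w_p\|$. In case (i), Theorem 2(i) applies.

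In case (ii), (11) shows that $v$ has a density $f(v)\propto e^{\kappa\langle v,v_0\rangle}$ for some unit vector $v_0$. Here $0\le\kappa\le\|x_p\|\|\xi\|/\sigma^2$, which is at most $2n/\sigma^2$ with probability tending to one. On the cap of Euclidean radius $\rho=(1+\kappa)^{-1/2}$ about $v_0$, we have $f\ge e^{-1}\max f$. By the usual covering bound, this cap has measure at least $(\rho/3)^m$. Hence, on the event just described,
$$
\log\|f\|_2\le\log\max f=O\{n\log(n+\lambda/\sigma^2)\},
$$
and Theorem 2(ii) applies.

In either case we may replace $v$ in (2) by an independent uniform vector $u$. This changes the joint law of the parameter and the summary by $o(1)$ in total variation. The modified summary is a function of $(D,T,u)$.

*Step 2: a density bound for $T$.* Let $P_0$ be the law of $(\theta,D)$ when $\zeta=0$. By convexity, the Kullback–Leibler divergence of the true law from $P_0$ is at most $E\|X\zeta\|^2/2=(q+2)/(2n)$. The two laws are thus within $o(1)$ in total variation.

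Let $X_{\mathcal N}$ contain the columns indexed by $\mathcal N$. Define $\mathcal G$ as the event that its singular values lie in $[\sqrt{n/2},2\sqrt n]$ and that $d_q(O_1^TX_{\mathcal N})\ge2n^{-1/2}$. Under $P_0$, the matrix $X_{\mathcal N}$ is independent of $Y$, so $O_1^TX_{\mathcal N}$ is a standard Gaussian matrix of fixed size. Thus $\mathcal G$ has probability tending to one under both laws.

Given $(\theta,D)$, the nonzero part of $\zeta$ is Gaussian with covariance $(n^2I+X_{\mathcal N}^TX_{\mathcal N})^{-1}$. By (11), $x_p$ is conditionally Gaussian with covariance
$$
\lambda X_{\mathcal N}(n^2I+X_{\mathcal N}^TX_{\mathcal N})^{-1}X_{\mathcal N}^T+\sigma^2I .
$$
Let $F$ be the column space of $X_{\mathcal N}$, and let $\nu^2=1/(3n)$. Since $\lambda+\sigma^2=1$, on $\mathcal G$ this covariance dominates $\nu^2$ times the projection onto $F$. Conditionally, we may therefore represent $x_p$ as
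$$
x_p=x'+\nu(\eta_1+\eta_2)
$$
with independent terms. Here $\eta_2$ is standard Gaussian on the plane $F\cap\ker O_1^T$, and $\eta_1$ is standard Gaussian on its orthogonal complement in $F$.

On that complement, $O_1^T$ has all singular values at least $1/n$. Given $x'$, the vector $O_1^Tx_p$ is thus an invertible affine function of $\eta_1$, with density at most $(n/\nu)^q$.

Given $(x',\eta_1)$, the variable $\|x_p\|^2$ is a constant plus the squared norm of a planar Gaussian vector with covariance $\nu^2I_2$. Polar coordinates bound its density by $1/(2\nu^2)$. Consequently, on $\mathcal G$, the conditional density of $T$ given $(\theta,D)$ is at most $n^C$, where $C$ depends only on $q$.

*Step 3: conclusion.* Take $n^c$ estimators and apply them to the modified summary. Let $\mathcal E$ be the event that at least one of the resulting sets $\widehat{\mathcal S}$ contains $\varepsilon s_0$ or more points of $\mathcal S$. Let $H(\theta,D,t)$ be the probability of $\mathcal E$ over $u$ and any randomization, when the value $t$ is substituted for $T$.

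With probability tending to one, $T$ lies in $\mathcal T=\{(y,r):\|y\|^2\le r\le2n\}$. After enlarging $C$, this set has volume at most $n^C$. Define
$$
\Psi(\theta,D)=\min\Big\{1,\ n^C\int_{\mathcal T}H(\theta,D,t)\,dt\Big\}.
$$
By Step 2 and the bound $0\le\Psi\le1$,
$$
P(\mathcal E)\le E\Psi+o(1)\le E_0\Psi+o(1).
$$

Under $P_0$, we have $z_1=X\theta+\xi$. The rest of $D$ consists of $x_1,\dots,x_{p-1}$, the other scores and $\epsilon^\perp$, and is independent of $(\theta,\xi)$. Lemma 2 therefore applies for each fixed $t$, and
$$
E_0\Psi\le n^{2C+c}M^{-c_\varepsilon s}\to0 .
$$
By Step 1 and (10), all $n^c$ losses exceed $(1-\varepsilon)^5r_n$ with probability tending to one under the prior. The supremum over $\Theta$ is at least this average, and $\varepsilon$ is arbitrary. $\square$

### S4 Upper bounds in Theorem 1

All stochastic orders below are uniform over $\Theta$.

*A thresholding bound.* Suppose the input to the procedure of Section 2.4 is $A+N+R$. Here $A$ has at most $s$ nonzero rows and the same column space as $\Gamma$. The rows $N_j$ of $N$ are centered Gaussian with covariance at most $\eta^2I_q$, and need not be independent. Let $\widehat A$ be the thresholded matrix.

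First take $R=0$. Gaussian concentration gives
$$
E(\|N_j\|-\eta\tau)_+^2\le2\eta^2e^{-(\tau-\sqrt q)^2/2}=2\eta^2s/p ,
$$
which controls the zero rows of $A$. On each nonzero row, the error is at most $\eta\tau+\|N_j\|$. Thresholding is 1-Lipschitz, so for general $R$,
$$
\|\widehat A-A\|_F\le\|R\|_F+\eta\big\{\sqrt{2s\log(p/s)}+O_P(\sqrt s)\big\}. \tag{12}
$$

Let $\widehat U$ contain the $K$ leading left singular vectors of $\widehat A$. Since $(I-\Pi)A=0$,
$$
\mathcal L(\widehat\Pi)^{1/2}=\|(I-\Pi)\widehat U\|_F\le\frac{\|(I-\Pi)\widehat A\|_F}{d_K(\widehat A)}\le\frac{\|\widehat A-A\|_F}{d_K(A)-\|\widehat A-A\|_F}, \tag{13}
$$
whenever the last denominator is positive.

*Cases (i) and (ii).* Condition on $Y$. By (3), $n^{-1/2}X^TO_1=A+N$, where
$$
A=\Gamma\Sigma_z^{-1/2}\big(n^{-1/2}\Sigma_z^{-1/2}Z^TO_1\big),\qquad N=n^{-1/2}X_0^TO_1 .
$$
The rows of $N$ have covariance at most $n^{-1}I_q$. The singular values of the matrix in parentheses tend to one in probability, so
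$$
d_K(A)^2\ge\{1-o_P(1)\}\frac{\lambda}{\lambda+\sigma^2}.
$$
By (12), (13) and (A2), the marginal estimator has loss at most $\{1+o_P(1)\}(1+\sigma^2/\lambda)\psi_n$.

*Case (iii).* By Proposition 2 we may use the complete data. Under a standard Gaussian design with $n_1$ observations, $s$-sparse least squares has mean squared error $O\{\sigma^2s\log(p/s)/n_1\}$, uniformly over $s$-sparse coefficient vectors, provided $s/p\to0$ and $s\log(p/s)/n_1\to0$ (Guo et al., 2024, Proposition 1). Hence $\Gamma'=\Gamma-\widetilde\Gamma$ satisfies $\|\Gamma'\|_F=o_P(\sigma)$.

Given the first subsample, the residual scores $Z'$ follow the same regression model with coefficient matrix $\Gamma'$. Put $\Sigma'=\Gamma'^T\Gamma'+\sigma^2I$ and $\widehat\Sigma'=Z'^TZ'/n'$. Applying (3) to this model gives
$$
\widetilde\Gamma+X'^TZ'/n'=\Gamma+X_0'^TZ'/n'+\Gamma'(\Sigma'^{-1}\widehat\Sigma'-I).
$$
The last term has Frobenius norm $o_P(\sigma n^{-1/2})$. Given $Z'$ as well, the rows of the middle term are centered Gaussian with covariance at most $\eta^2I_q$, where
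$$
\eta^2=\|Z'\|^2/n'^2=\{1+o_P(1)\}\sigma^2/n .
$$
Applying (12) and (13) with $A=\Gamma$ bounds the loss by $\{1+o_P(1)\}(\sigma^2/\lambda)\psi_n$. $\square$
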